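\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lt}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Online Random Bipartite Matching on General Networks:\\
Upstream Dispatching, $n^{1/6}$ Regret, and a Resistance Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobility platforms often have to assign a vehicle to a customer before later
customers are known. We study the extra distance that this causes on a fixed
connected network. There are $n$ supply points, and $n$ demand points arrive one
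at a time and must be matched at once. All points are independent samples from
one known density that is positive and continuous on each edge.

The expected offline matching distance has order $\sqrt n$. We prove that the
smallest expected excess over it, called the regret, has order exactly $n^{1/6}$
on every network. This order is attained by a simple policy that serves each
demand point from the first free supply point upstream of it in a forecast of
the remaining flow.

We also determine how the regret depends on the network. The optimal flow induces
a random electric network with resistance $R(\mathrm{d}x)$, in which one random
unit of demand produces a current of standard deviation $\sigma(x)$. As
$n\to\infty$, the expected offline distance is asymptotic to
$\sqrt{8n}\,\Exp\int\sigma^2\d R$. The optimal regret lies asymptotically between
two multiples of $n^{1/6}\,\Exp\int\sigma^{4/3}\d R$, and the two multipliers
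depend on neither the network nor the density. Both expressions are explicit on
trees. Finally, a lookahead of $o(n^{2/3})$ arrivals leaves the order of the
regret unchanged, whereas a lookahead much longer than $n^{2/3}$ reduces it.
\end{abstract}

\section{Introduction}

Minimum-distance bipartite matching is a basic model of dispatching in
ride-hailing, courier and emergency services. Vehicles and customers lie along
streets, and a match costs the shortest-path distance between them. Planning
formulas for this cost usually assume that all locations are known together. An
operator, however, commits vehicles as requests come in. It is therefore
important to know how much of the offline performance can be realized, by what
rule, and how the answer depends on the street layout.

The offline problem on a network reduces to a convex flow problem with one
variable per edge (Treleaven et al., 2013). Zhai and Ouyang (2026) develop this
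reduction into a theory of random instances. They show that the expected cost has
order $\sqrt n$ when supply and demand have the same distribution. They also
linearize the optimality conditions and obtain an electric network. The
resistance of an edge in it is the length of the edge, per unit of level, over
which the cumulative supply-demand imbalance stays near a reference level. They
leave open both dynamic matching and a theoretical account of the resistance
approximation.

The literature on online matching with independent arrivals has concentrated on
constant-factor guarantees. Gupta et al.\ (2019) give a $9$-competitive policy on
trees. Kanoria (2025) gives a hierarchical policy that is constant-competitive
for uniform points on a line, and Balkanski et al.\ (2023) prove the same for the
nearest-neighbor rule. Constant ratios are now known in all metric spaces
(Fakcharoenphol et al., 2026; Fan and Kang, 2026). The policy of Chen et
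al.\ (2023) costs $\sum_{k\le n}\mathrm{OPT}(k)/k$ in expectation, where
$\mathrm{OPT}(k)$ is the expected offline cost with $k$ pairs. In our setting this
is asymptotically twice the offline cost. The regret bounds of Chen et
al.\ (2023) and Yang and Yu (2025), which allow arbitrary distributions, are
$O(\sqrt n)$ in one dimension. All these guarantees permit a loss of the same
order as the offline cost itself.

This paper determines the size of the loss and shows that it is governed by the
resistances of Zhai and Ouyang, evaluated at the optimal flow. Let the network be
fixed and connected, and let supply and demand share a known density that is
positive and continuous on each edge. Our main result, Theorem~\ref{thm:main},
states that the optimal regret $\Reg_n^*$ satisfies
\begin{equation}\label{eq:main}
c_0\,\Exp\!\int\!\sigma^{4/3}\d R\ \le\ \liminf_{n\to\infty}\frac{\Reg^*_n}{n^{1/6}}
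\ \le\ \limsup_{n\to\infty}\frac{\Reg^*_n}{n^{1/6}}\ \le\ C_0\,\Exp\!\int\!\sigma^{4/3}\d R ,
\end{equation}
with absolute constants $0<c_0\le C_0<\infty$. The resistance $R$ and the current
fluctuation $\sigma$ are defined in Section~\ref{sec:electric}.

The exponent has a simple explanation. Distance is wasted where a vehicle travels
against the flow that is optimal in hindsight. With $k$ demand points still to
come, that flow is known up to an error of order $\sigma\sqrt k$. By the same
time, local shortages of vehicles have forced flows of order $n/k$. The conflict
is worst when the two amounts agree, which happens at $k\approx(n/\sigma)^{2/3}$.
A flow of size $d=(n\sigma^2)^{1/3}$ must then be committed, in an uncertain
direction, along a length of about $dR/\sqrt n$. The product of the two is
$n^{1/6}\sigma^{4/3}R$.

Our contributions are as follows. First, we introduce the upstream policy and
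prove that it attains the upper bound in \eqref{eq:main}. Second, we prove the
lower bound for all policies. Third, we show that the electric network is the
exact linear response of the limiting optimal flow, which also gives an exact
electrical expression for the leading offline cost. Fourth, we identify $n^{2/3}$
as the critical lookahead, and we show that the upstream policy has regret
$O(\log n)$ when the supply and demand densities differ everywhere.

Several ingredients come from earlier work. Lemma~\ref{lem:stable} is a version
of the ripple bound of Granot and Veinott (1985). Charging a policy only when its
forecast disagrees with hindsight follows the idea of Vera and Banerjee (2021).
The control of intervals without free supply through their point counts appears
in Akbarpour et al.\ (2022) and Balkanski et al.\ (2023).

Section~\ref{sec:flow} sets up the flow formulation and the policy.
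Section~\ref{sec:random} constructs the electric network, proves \eqref{eq:main},
and gives the extensions. Section~\ref{sec:trees} evaluates the formulas on
trees, and Section~\ref{sec:end} concludes.

\section{Flow Formulation of Online Matching}\label{sec:flow}

This section bounds the regret of the upstream policy by a sum over the intervals
between free supply points. Throughout, $C$ is an absolute constant, while $C_G$
may depend on the network and the densities. Both may change from line to line.

\subsection{Basic setting}

Let $(\V,\E)$ be a finite connected undirected network with edge lengths $l_e>0$.
Let $\mu$ be a probability measure on it whose density is positive and continuous
on each closed edge. We orient the edges arbitrarily and parametrize them by
$\mu$-mass, using intervals $I_e$ that tile $[0,1]$. In these coordinates $\mu$ is
Lebesgue measure $\lambda$. The length element is $\omega(x)\d x$, where $\omega$
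is positive and continuous on each closed $I_e$.

There are $n$ supply points and $n$ demand points, all independent with law
$\mu$. Almost surely they are distinct and avoid the nodes. A \emph{policy} knows
$\mu$ and the supply points, and it may randomize. It sees the demand points in
sequence and must match each one irrevocably to a free supply point. A policy
with \emph{lookahead} $b$ also sees the next $b$ demand points; unless stated
otherwise, $b=0$. Let $Z^\pi$ be the total distance under policy $\pi$, and let
$Z^{\mathrm{IP}}$ be the optimal offline distance. Define
\[
\Reg_n(\pi)=\Exp[Z^\pi-Z^{\mathrm{IP}}],\qquad \Reg_n^*=\inf_\pi\Reg_n(\pi).
\]

\subsection{Optimal flows and their stability}

A \emph{profile} is a bounded right-continuous function $X$ on $[0,1]$ that is
continuous at the ends of the $I_e$ and has $X(0)=X(1)=0$. The main example is
the cumulative excess of supply over demand. A \emph{flow} of $X$ is a function
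of the form $f=X-c_e$ on each $I_e$ whose inflow equals its outflow at every node.
Positive values point toward increasing $x$. Flows of the zero profile are
\emph{circulations}. The cost of a flow is $\|f\|_\omega=\int|f|\,\omega\d x$.

Start each edge with zero flow and route the resulting node imbalances along a
fixed spanning tree. This gives a flow $\widehat X$ of $X$ that is linear in $X$
and satisfies $\|\widehat X\|_\infty\le4|\E|\,\|X\|_\infty$. Among the
minimum-cost flows of $X$, let $f[X]$ be the unique one that minimizes
$\int f^2\omega\d x$. Clearly $f[aX]=af[X]$ for $a>0$. If $X$ is the cumulative
excess of a matching instance, then
\begin{equation}\label{eq:CF}
Z^{\mathrm{IP}}=\|f[X]\|_\omega
\end{equation}
(Treleaven et al., 2013; Zhai and Ouyang, 2026, Theorems 1 and 2).

\begin{lemma}\label{lem:stable}
Let $\Lambda=4|\E|(|\E|+1)$. For all profiles $X,Y$,
\[
\|f[X]-f[Y]\|_\infty\le\Lambda\|X-Y\|_\infty .
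\]
\end{lemma}

\begin{proof}
Write $f=f[X]$, $\tilde f=f[Y]$, $h=\widehat Y-\widehat X$ and $a=\|h\|_\infty$.
The circulation $z=\tilde f-f-h$ is a sum $\sum_i z_i\chi_i$ of at most $|\E|$
terms, where $z_i>0$ and $\chi_i$ is a unit flow around a cycle whose signs agree
with those of $z$. Put $z'=\sum_i(z_i-a)_+\chi_i$. Wherever $z'\ne0$, it has the
sign of $z$ and $|z'|\le|z|-a$. Hence $z'$ lies between $0$ and $\tilde f-f$ at
every point, and every convex function $\varphi$ satisfies
\[
\varphi(f+z')+\varphi(\tilde f-z')\le\varphi(f)+\varphi(\tilde f).
\]
With $\varphi(u)=|u|$, this shows that $f+z'$ and $\tilde f-z'$ are both
minimum-cost flows. With $\varphi(u)=u^2$, the tie-breaking rule then forces
$z'=0$. So every $z_i\le a$, and $\|\tilde f-f\|_\infty\le(|\E|+1)a$.
\end{proof}

\begin{lemma}\label{lem:sign}
For every profile $X$ there is a function $s$ with $|s|\le1$, equal to
$\sgn f[X]$ wherever $f[X]\neq0$, such that $\int sz\,\omega\d x=0$ for all
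circulations $z$.
\end{lemma}

\begin{proof}
The subgradients at $0$ of $z_e\mapsto\int_{I_e}|f[X]+z_e|\,\omega\d x$ are the
numbers $\int_{I_e}s\,\omega\d x$, where $s=\sgn f[X]$ off the zero set of $f[X]$
and $s$ is a constant in $[-1,1]$ on it. The claim is thus the first-order
condition for $z=0$ to minimize $\|f[X]+z\|_\omega$ over circulations. Choosing
the vector of constants with least Euclidean norm makes $s$ measurable in $X$.
\end{proof}

\subsection{The upstream policy}

We index time by the number $k=n,\dots,0$ of demand points that have not been
seen. Replacing these points by their mean gives the forecast profile and flow
\[
X_k(x)=\#\{\text{supply points}\le x\}
-\#\{\text{first $n-k$ demand points}\le x\}-kx,
\qquad f_k=f[X_k].
\]
Thus $f_0$ is the optimal flow in hindsight. Each match is recorded as a unit flow
along a route from its supply point to its demand point. Let $A_k$ be the sum of
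the first $n-k$ of these flows. The \emph{remaining flow} is
\[
g_k=f_k-A_k .
\]
It is conserved at the nodes, jumps by $+1$ at each free supply point, and has
slope $-k$ elsewhere.

\medskip\noindent\textbf{Upstream policy.} When the next demand point arrives:
\begin{enumerate}
\item[Step 1] Walk from it against the direction of $g_k$. At a node, choose one
of the edge ends through which $g_k$ enters the node, with probability
proportional to the entering flow.
\item[Step 2] Stop at the first free supply point and assign it. Record the
reversed walk, with its loops erased, as the route.
\end{enumerate}
The distance paid is at most the length of the route. Let $q_k(x)$ be the
probability, given the history at time $k$, that the next route passes through
$x$.

\begin{lemma}\label{lem:walk}
The walk almost surely reaches a free supply point, and $q_k(x)\le|g_k(x)|/k$ for
almost every $x$.
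\end{lemma}

\begin{proof}
Almost surely $g_k\ne0$ at the starting point. Within an edge, $|g_k|$ increases
along the walk. A node reached by the walk has positive outflow and therefore
positive inflow. So the walk can always continue until it meets a free supply
point.

Let $m_i(x)$ be the expected number of passages through $x$ before the $(i+1)$th
visit to a node. We show by induction that $km_i\le|g_k|$, starting from
$m_{-1}=0$. Follow $g_k$ downstream from $x$ to the first point $x'$ that is a
zero of $g_k$, a free supply point or a node. With $g_k(x')$ denoting the limit
from the side of $x$,
\[
|g_k(x)|=k|x-x'|+|g_k(x')| .
\]
Walks that start between $x$ and $x'$ contribute $|x-x'|$ to $m_i(x)$. Any other
passage requires $x'$ to be a node. By induction, the expected number of arrivals
there among the first $i$ node visits is at most $1/k$ times the outflow of the
node, which equals its inflow. The proportional choice therefore contributes at
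most $|g_k(x')|/k$. This proves the bound. It also shows that the expected number
of node visits is finite, so the walk stops.
\end{proof}

The next lemma shows that distance is wasted only where the remaining flow is
smaller than the forecast error.

\begin{lemma}\label{lem:regret}
Let $w_k(x)=|f_0(x)-f_k(x)|+\Lambda+1$. The regret of the upstream policy is at
most $\sum_{k=1}^n\mathcal R_k$, where
\[
\mathcal R_k=2\,\Exp\int q_k\,\one\{|g_k|\le w_k\}\,\omega\d x .
\]
If the last $b$ demand points are instead matched optimally as one batch, the
regret is at most $\sum_{k>b}\mathcal R_k$.
\end{lemma}

\begin{proof}
Let $D_k=f_0-A_k=g_k+(f_0-f_k)$, and let $\gamma_k=D_k-D_{k-1}$ be the flow of the
next route. On that route $\gamma_k=\sgn g_k$. At a point of the route where
$|g_k|\ge|f_0-f_k|+1$, we have $|D_{k-1}|=|D_k|-1$. At its other points,
$|D_{k-1}|\le|D_k|+1$. Hence
\begin{equation}\label{eq:tele}
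\|\gamma_k\|_\omega\le\|D_k\|_\omega-\|D_{k-1}\|_\omega
+2\int|\gamma_k|\,\one\{|g_k|<|f_0-f_k|+1\}\,\omega\d x .
\end{equation}
Recompute $f_0$ with the current demand point replaced by an independent copy. By
Lemma~\ref{lem:stable}, this changes $f_0$ by at most $\Lambda$. Given the
history, the new flow has the law of $f_0$ and is independent of $\gamma_k$. So
the last term of \eqref{eq:tele} has expectation at most $\mathcal R_k$.

Now sum over $k>b$, with $b=0$ for the first claim. By \eqref{eq:CF},
$\|D_n\|_\omega=Z^{\mathrm{IP}}$. Also $D_b$ is a flow of the instance that
remains at time $b$, so the batch costs at most $\|D_b\|_\omega$.
\end{proof}

Let $J$ be a subinterval of an edge. A \emph{gap} of $J$ at time $k$ is an
interval $I=(u,u')$ between two consecutive free supply points in $J$. For $w>0$,
call the gap \emph{$w$-active} if $f_k(u+)\ge-w$ and $f_k(u'-)\le w$.

\begin{lemma}\label{lem:gap}
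Under the upstream policy, every gap satisfies $f_k(u+)-f_k(u'-)=k|I|$. Moreover,
with $\rho=w/k$,
\[
\int_Jq_k\,\one\{|g_k|\le w\}\d x\le4\rho^2+2\sum_{I\ w\text{-active}}\min(|I|,\rho)^2 .
\]
\end{lemma}

\begin{proof}
No earlier route touches a supply point that is still free. So $A_k=0$ and
$g_k=f_k$ near such a point. Since $g_k$ has slope $-k$ on a gap, the identity
follows, and $|g_k|\le w$ can occur on a gap only if it is $w$-active. In that
case it occurs on a set of measure at most $\min(|I|,2\rho)$. On this set
$q_k\le\rho$ by Lemma~\ref{lem:walk}. Also $q_k\le|I|$, because a walk cannot
enter a gap from outside. At most two intervals of $J$ are not covered by gaps,
and each contributes at most $2\rho^2$.
\end{proof}

\section{Regret of Random Online Matching}\label{sec:random}

We now pass to the Brownian limit of the profiles. There the local time at the
optimal level plays two roles. It determines how the optimal flow reacts to new
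demand, and it counts the active gaps.

\subsection{The limiting electric network}\label{sec:electric}

Let $B$ and $B'$ be independent standard Brownian bridges, extended periodically
when needed. We use the following classical facts.
\begin{itemize}
\item Almost surely there are measures $\Lt^c(\mathrm{d}x)$, $c\in\mathbb R$, with
$\Lt^c([0,x])$ jointly continuous in $(c,x)$, such that
$\int\varphi(x,B(x))\d x=\iint\varphi(x,c)\,\Lt^c(\mathrm{d}x)\d c$ for all Borel
$\varphi\ge0$ (Revuz and Yor, 1999, Chapter VI).
\item $\Lt^*=\sup_c\Lt^c([0,1])$ has finite mean (Barlow and Yor, 1982).
\item For a fixed interval $J$ with $|J|\le1/2$, almost surely $\Lt^c(J)>0$ for all
$c\in(\min_JB,\max_JB)$ (Ray, 1963).
\end{itemize}
These facts are usually stated for Brownian motion. They carry over because the
increments of $B$ on an interval of length at most $1/2$ have density at most
$\sqrt2$ with respect to Wiener measure.

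Let $f^\infty=f[B]$, and write $f^\infty=B-c_e$ on $I_e$. The \emph{resistance
measure} is
\[
R(\mathrm{d}x)=\omega(x)\,\Lt^{c_e}(\mathrm{d}x)\quad\text{on }I_e .
\]
Its mass $R(I_e)$ is the derivative at $c=c_e$ of the length of
$\{x\in I_e:B(x)\le c\}$. This is the edge resistance of Zhai and Ouyang (2026),
taken at the optimal level in place of the median level.

For a profile $Y$, let $j[Y]$ be the \emph{electric current}, that is, a flow of
$Y$ that minimizes the energy $\int j^2\d R$. On edges with $R(I_e)>0$ it is unique
and linear in $Y$. On the other edges we redefine it to be $0$. Given $B$, the
process $j[B']$ is centered, Gaussian and continuous on each edge. Define
\[
\sigma(x)^2=\Exp\big[\,j[B'](x)^2\mid B\,\big],\qquad M_p=\Exp\int\sigma^p\d R .
\]
The bridge $B'$ has the covariance of $x-\one\{\xi\le x\}$ with $\xi$ uniform. So
$\sigma(x)$ is the standard deviation of the current at $x$ when one unit is
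injected according to $\mu$ and withdrawn at a $\mu$-random point.

\begin{lemma}\label{lem:response}
Let $h_\epsilon=(f[B+\epsilon B']-f[B])/\epsilon$. Then
$\|h_\epsilon\|_\infty\le\Lambda\|B'\|_\infty$. Almost surely, as
$\epsilon\downarrow0$, $h_\epsilon\to j[B']$ uniformly on every edge with
$R(I_e)>0$. Moreover, $\Exp\|f^\infty\|_\omega=2M_2$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:stable}. For a flow $h$ of $B'$, put
\begin{align*}
\Delta_\epsilon(h)&=\epsilon^{-2}\int\big(|f^\infty+\epsilon h|-|f^\infty|
-\epsilon h\sgn f^\infty\big)\,\omega\d x\\
&=\sum_e\int_{\mathbb R}\int_{I_e}\big(|u+h(x)|-|u|-h(x)\sgn u\big)\,
\omega(x)\,\Lt^{c_e+\epsilon u}(\mathrm{d}x)\d u .
\end{align*}
The last bracket vanishes for $|u|>\|h\|_\infty$, and its integral over $u$ is
$h(x)^2$. By continuity of local time, $\Delta_\epsilon(h)\to\int h^2\d R$. Each
$\Delta_\epsilon$ is convex on the finite-dimensional affine space of flows of
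$B'$, so the convergence is locally uniform.

The zero set of $f^\infty$ has measure zero. By Lemma~\ref{lem:sign}, the term
$\int h\sgn f^\infty\,\omega\d x$ is therefore the same for all flows $h$ of $B'$.
It follows that $h_\epsilon$ minimizes $\Delta_\epsilon$. The $h_\epsilon$ are
bounded, and each of their limit points minimizes the energy. This proves the
second claim and shows that $\Delta_\epsilon(h_\epsilon)\to\int j[B']^2\d R$.

The linear term can be evaluated at $h=\widehat{B'}$, so it has mean zero. Since
$B+\epsilon B'$ has the law of $\sqrt{1+\epsilon^2}\,B$,
\[
\Exp\Delta_\epsilon(h_\epsilon)
=\epsilon^{-2}\big(\sqrt{1+\epsilon^2}-1\big)\,\Exp\|f^\infty\|_\omega .
\]
Let $\epsilon\downarrow0$, using the domination
$0\le\Delta_\epsilon(h_\epsilon)\le C_G\Lt^*\|B'\|_\infty^2$.
\end{proof}

\begin{lemma}\label{lem:positive}
For every $p>0$ we have $0<M_p<\infty$.
\end{lemma}

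\begin{proof}
Lemma~\ref{lem:response} gives $\sigma\le C_G$, and $R([0,1])\le C_G\Lt^*$. So
$M_p$ is finite.

On an edge of positive resistance, $j[B']$ has the same increments as $B'$. Hence
$\sigma$ vanishes at no more than one interior point of that edge. As $R$ has no
atoms, it remains to show that $R\ne0$ with positive probability.

Take an interval $J$ in the interior of an edge $e$, with $|J|\le1/2$ and
$\int_J\omega\d x<l_e/2$. Let $\psi$ be a continuous profile supported in $J$ that
takes both values $\pm1$. Then $\psi$ is a flow of itself, and adding a nonzero
circulation increases its cost. So $f[\psi]=\psi$. The event
$\|B-\psi\|_\infty<1/\Lambda$ has positive probability. On it $f^\infty$ changes
sign in $J$ by Lemma~\ref{lem:stable}, and Ray's theorem gives $R(J)>0$.
\end{proof}

\subsection{Asymptotic convergence}

Koml\'os et al.\ (1975) couple the counting function $F_m$ of $m$ uniform points
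with a Brownian bridge $B$ so that, for all $u>0$,
\[
\P\Big(\sup_x|F_m(x)-mx-\sqrt m\,B(x)|>C\log m+u\Big)\le Ce^{-u/C}.
\]
Fix $k$, and put $N=2n-k$ and $\epsilon=\sqrt{k/N}$. Apply this coupling
independently to the supply points, the first $n-k$ demand points and the last
$k$ demand points. We obtain independent bridges $B,B'$ such that, with
probability $1-O(n^{-4})$,
\begin{equation}\label{eq:kmt}
\|X_k-\sqrt N B\|_\infty+\|X_0-X_k-\sqrt k\,B'\|_\infty\le C\log n .
\end{equation}
For $k\ge1$, Lemma~\ref{lem:stable} turns \eqref{eq:kmt} into
\begin{equation}\label{eq:kmtflow}
\|f_k-\sqrt N f^\infty\|_\infty+\|f_0-f_k-\sqrt k\,h_\epsilon\|_\infty\le C_G\log n .
\end{equation}
The coupling depends on $n$ and $k$, but the law of $(B,B')$ does not.

\begin{theorem}\label{thm:offline}
As $n\to\infty$, $\Exp[Z^{\mathrm{IP}}]=(1+o(1))\sqrt{8n}\,M_2$.
\end{theorem}

\begin{proof}
Use \eqref{eq:CF}, Lemma~\ref{lem:stable}, and \eqref{eq:kmt} with $k=0$. On the
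exceptional event, $Z^{\mathrm{IP}}\le C_Gn$. Hence
$\Exp[Z^{\mathrm{IP}}]/\sqrt{2n}\to\Exp\|f^\infty\|_\omega=2M_2$.
\end{proof}

The optimal level $c_e$ depends on the whole path, so we need an occupation
estimate that holds at all levels together. Fix an interval $J\subset[0,1]$ with
$|J|\le1/4$, a number $r\in[1/n,1/4]$, and a set $\mathcal A$ of continuous paths
on $[0,r]$ with Wiener measure $p$. For an interval $S\subset\mathbb R$, let
\[
T(S)=\lambda\{x\in J:B(x)\in S\},\qquad
T_{\mathcal A}(S)=\lambda\{x\in J:B(x)\in S,\ B(x+\cdot)-B(x)\in\mathcal A\}.
\]

\begin{lemma}\label{lem:occ}
With probability at least $1-Cn^{-5}$, every interval $S$ satisfies
\[
\tfrac p2\,T(S)-Cr(\log n+\Lt^*)\le T_{\mathcal A}(S)\le2p\,T(S)+Cr(\log n+\Lt^*).
\]
\end{lemma}

\begin{proof}
Measure levels from $B(\min J)$, and first fix $S$. At the price of a factor
$\sqrt2$ in probability, we may treat $B$ as a Brownian motion on $J+[0,r]$. For
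$\theta\in[0,r)$, consider the points $x_i=\min J+\theta+ir$ in $J$. Let $a_i$
indicate that $B(x_i)\in S$. Let $a_i'$ indicate that, in addition, the next
increment lies in $\mathcal A$. Given the path up to $x_i$, the means of
$e^{a_i'}$ and $e^{-a_i'}$ are at most $e^{2pa_i}$ and $e^{-pa_i/2}$. So both
$\sum_i(a_i'-2pa_i)$ and $\sum_i(pa_i/2-a_i')$ have exponential mean at most $1$.
Averaging over $\theta$ and applying Jensen's inequality gives
\[
\Exp\,e^{(T_{\mathcal A}(S)-2pT(S))/r}\le1,\qquad
\Exp\,e^{(pT(S)/2-T_{\mathcal A}(S))/r}\le1 .
\]
Apply Markov's inequality at height $n^{10}$ to the $O(n^4)$ intervals with
endpoints in $n^{-1}\mathbb Z\cap[-n,n]$. The path leaves $[-n,n]$ with probability
$O(n^{-5})$. Rounding the endpoints of any other interval changes $T$ and
$T_{\mathcal A}$ by at most $2\Lt^*/n\le2r\Lt^*$.
\end{proof}

In the next two proofs we fix a partition of the edges into finitely many
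intervals $J$ with $|J|\le1/4$, called \emph{cells}. We write $\omega_J^-$ and
$\omega_J^+$ for the minimum and maximum of $\omega$ on $J$, and
$\Lt_J=\Lt^{c_e}(J)$ for $J\subset I_e$. We first let $n\to\infty$ and then let
the mesh of the partition tend to zero.

\subsection{Regret of the upstream policy}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the upstream policy satisfies
\[
\limsup_{n\to\infty}n^{-1/6}\,\Reg_n\le C_0M_{4/3}.
\]
\end{theorem}

\begin{proof}
We bound the terms $\mathcal R_k$ of Lemma~\ref{lem:regret}.

\emph{Step 1: very small and very large $k$.}
Lemma~\ref{lem:stable} and the Dvoretzky--Kiefer--Wolfowitz inequality give
\begin{equation}\label{eq:dkw}
\Exp\|w_k\|_\infty^2\le C_Gk .
\end{equation}
With Lemma~\ref{lem:walk}, this yields $\mathcal R_k\le C_Gk^{-1/2}$. The terms
with $k<n^{1/4}$ therefore sum to $O(n^{1/8})$.

Let $k\ge n^{1/4}$. Events of probability $O(n^{-3})$ can be ignored, because the
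integral in $\mathcal R_k$ is bounded. So we may assume \eqref{eq:kmt},
\eqref{eq:kmtflow} and $\|B'\|_\infty\le\log n$. We may also assume that $B$
oscillates by at most $\sqrt r\log n$ on every interval of length $r\ge1/n$.

Fix $\delta\in(0,1)$. For a cell $J\subset I_e$, put
\[
H=\delta+\sup_J|h_\epsilon|,\qquad y=\epsilon H,\qquad \rho=H/\sqrt k,\qquad \ell=N/k^2 .
\]
Apply Lemma~\ref{lem:gap} with $w=\sup_Jw_k$. For large $n$, \eqref{eq:kmtflow}
gives $w+\|f_k-\sqrt Nf^\infty\|_\infty\le\sqrt k\,H$. Thus the cell contributes at
most $2\omega_J^+\Exp[4\rho^2+2\Sigma]$ to $\mathcal R_k$, where
\[
\Sigma=\sum_{I\text{ active}}\min(|I|,\rho)^2 .
\]
An active gap $(u,u')$ has $f^\infty(u)\ge-y$ and $f^\infty(u')\le y$. Its closure
therefore contains a point where $|B-c_e|\le y$. The terms $\Exp\rho^2\le C_G/k$
sum to $O(\log n)$.

By Lemma~\ref{lem:gap} and \eqref{eq:kmt}, every gap satisfies
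\begin{equation}\label{eq:drop}
\sqrt N\,\big(B(u)-B(u')\big)\ge k|I|-C\log n .
\end{equation}
The oscillation bound and $\ell\ge1/n$ now give $|I|\le C\ell\log^2n$. In
particular $\Sigma\le C\ell\log^2n$, so the terms with $k>n^{0.9}$ sum to
$O(n^{0.1}\log^2n)$. From now on $n^{1/4}\le k\le n^{0.9}$.

\emph{Step 2: the neighborhood of the optimal level.}
Let $r\in[1/n,n^{-1/10}]$ be a power of two, and let $m\ge0$ be an integer. Define
$\Gamma(r,m)$ as the measure of those $x\in J$ for which, on $[x-r,x+r]$, the path
$B$ comes within $y$ of $c_e$ and oscillates by at least $m\sqrt{2r}$. For such an
$x$, the oscillation lies in $[i\sqrt{2r},(i+1)\sqrt{2r})$ for some integer
$i\in[m,\log n]$. For large $n$ it follows that
\[
|B(x-r)-c_e|\le y+(i+1)\sqrt{2r}\le n^{-1/30}.
\]
An oscillation of at least $i\sqrt{2r}$ on $[0,2r]$ has Wiener measure at most
$4e^{-i^2/8}$. Apply Lemma~\ref{lem:occ} to these $O(\log^2n)$ events and sum over
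$i$. The points with $x-r\notin J$ have measure at most $r$. We obtain, for all $r$
and $m$,
\begin{equation}\label{eq:Gamma}
\Gamma(r,m)\le Ce^{-m^2/16}(y+\sqrt r)\,\bar\Lt_J+rE_n ,
\end{equation}
where
\[
\bar\Lt_J=\sup_{|c-c_e|\le n^{-1/30}}\Lt^c(J),\qquad E_n=C(\log n)(\log n+\Lt^*).
\]

\emph{Step 3: two bounds on $\Sigma$.}
In each active gap, a set of measure at least $\min(|I|,\rho)$ lies within $\rho$
of a point where $|B-c_e|\le y$. Taking $r\in[\rho,2\rho)$ in \eqref{eq:Gamma}, we
get
\begin{equation}\label{eq:b1}
\Sigma\le\rho\,\Gamma(r,0)\le C\rho(y+\sqrt\rho)\,\bar\Lt_J+2\rho^2E_n .
\end{equation}

For $k\ge n^{0.65}$ there is a second bound. Let $r_0\in[\ell,2\ell)$ be a power of
two, and let $r_i=2^ir_0$. Active gaps of length at most $r_0$ contribute at most
$r_0\Gamma(r_0,0)$ to $\Sigma$. Consider a gap with length in $(r_i/2,r_i]$, where
$i\ge1$. Since $k\ell\ge n^{0.1}$, \eqref{eq:drop} shows that $B$ oscillates on it
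by at least
\[
\frac{k|I|}{2\sqrt N}\ge\frac{r_i}{4\sqrt\ell}\ge\frac{2^{i/2}}6\sqrt{2r_i}.
\]
So these gaps contribute at most $r_i\Gamma(r_i,\lfloor2^{i/2}/6\rfloor)$. Summing
over $r_i\le C\ell\log^2n$ gives
\begin{equation}\label{eq:b2}
\Sigma\le C\ell(y+\sqrt\ell)\,\bar\Lt_J+C\ell^2E_n\log^4n .
\end{equation}
All values of $r$ used here lie in $[1/n,n^{-1/10}]$ for large $n$. The expected
last terms of \eqref{eq:b1} and \eqref{eq:b2}, summed over their ranges of $k$, are
$O(\log^3n)$ and $O(n^{0.05}\log^6n)$.

\emph{Step 4: summation over time.}
Write $k=tn^{2/3}$. As $n\le N\le2n$, the main terms of \eqref{eq:b1} and
\eqref{eq:b2} are at most $Cn^{-1/2}\bar\Lt_J$ times, respectively,
\[
\Phi_1(t,H)=H^2+H^{3/2}t^{-3/4}\qquad\text{and}\qquad\Phi_2(t,H)=Ht^{-3/2}+t^{-3}.
\]
Let $\Phi=\Phi_1$ for $k<n^{0.65}$, and let $\Phi=\min(\Phi_1,\Phi_2)$ otherwise.
We have shown that
\begin{equation}\label{eq:riemann}
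n^{-1/6}\sum_k\mathcal R_k\le o(1)+C\sum_J\omega_J^+\,n^{-2/3}
\sum_{n^{1/4}\le k\le n^{0.9}}\Exp\big[\bar\Lt_J\,\Phi(kn^{-2/3},H)\big].
\end{equation}
The expectations involve only $(B,B')$, so we can evaluate them all on one
probability space. View the normalized sum over $k$ as an integral in $t$, with
$k=\lceil tn^{2/3}\rceil$. The integrand is dominated by
\begin{equation}\label{eq:dom}
C_G\,\Lt^*(1+\|B'\|_\infty)^2\min(t^{-3/4},t^{-3/2}),
\end{equation}
which is integrable.

For fixed $t$, we have $\epsilon\to0$ and $\bar\Lt_J\to\Lt_J$. If $\Lt_J>0$, then
$H\to\delta+\sup_J|j[B']|$ by Lemma~\ref{lem:response}. Splitting the integral at
$t=H^{-2/3}$ shows that
\[
\int_0^\infty\min(\Phi_1,\Phi_2)\d t\le8H^{4/3}.
\]
Dominated convergence now gives
\[
\limsup_{n\to\infty}n^{-1/6}\sum_k\mathcal R_k
\le C\,\Exp\sum_J\omega_J^+\Lt_J\Big(\delta+\sup_J|j[B']|\Big)^{4/3}.
\]
As $\delta$ and the mesh tend to zero, the right side tends to
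$C\,\Exp\int|j[B']|^{4/3}\d R$. By Jensen's inequality, this is at most $CM_{4/3}$.
\end{proof}

\subsection{A lower bound for all policies}

We run a policy on two instances that share their past and have independent
futures. Where the two optimal flows have opposite directions, any flow that has
already been sent is wrong in one of the instances.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that every sequence of policies $\pi_n$
with lookahead $b=o(n^{2/3})$ satisfies
\[
\liminf_{n\to\infty}n^{-1/6}\,\Reg_n(\pi_n)\ge c_0M_{4/3}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: localization.}
Represent each match by a unit flow $\gamma$ along a shortest path, and let $s$ be
given by Lemma~\ref{lem:sign} for $X_0$. Since $\sum\gamma-f_0$ is a circulation,
$Z^{\mathrm{IP}}=\int s\sum\gamma\,\omega\d x$. Therefore
\[
Z^{\pi_n}-Z^{\mathrm{IP}}=\sum_JG_J,\qquad
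G_J=\sum_\gamma\int_J(|\gamma|-s\gamma)\,\omega\d x .
\]
All integrands are nonnegative. So if $A$ is the sum of any subset of the flows
$\gamma$, then
\begin{equation}\label{eq:GJ}
G_J\ge\int_J(|A|-sA)\,\omega\d x .
\end{equation}

\emph{Step 2: choice of the critical time.}
Fix a cell $J\subset I_e$. Let $\tau_J$ be the largest $\tau\in2^{\mathbb Z}$ with
\[
\P\Big(\min_Jj[B']\ge\tau\ \Big|\ B\Big)\ge\frac1{10},
\]
and let $\tau_J=0$ if there is none. This is a measurable function of $B$, and
$\tau_J>0$ implies $R(I_e)>0$. For finitely many $\tau\in2^{\mathbb Z}$, choose
compact sets of paths $K_\tau\subset\{\tau_J=\tau\}$. They have pairwise disjoint
open neighborhoods $\Omega_\tau$ in the supremum norm on profiles. Hence
\begin{equation}\label{eq:select}
\Exp G_J\ge\sum_\tau\Exp\big[G_J\,\one\{X_0/\sqrt{2n}\in\Omega_\tau\}\big].
\end{equation}
We bound each term separately. For a given $\tau$, put
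\[
k=\lfloor(n/\tau)^{2/3}\rfloor,\qquad d=\tau\sqrt k/4,\qquad y=d/\sqrt N,\qquad r=y^2 .
\]
Then $d$ has order $n^{1/3}$, $r$ has order $n^{-1/3}$, and
\begin{equation}\label{eq:scales}
kr\le d/4,\qquad d\,y=(1+o(1))\,\frac{\tau^{4/3}n^{1/6}}{16\sqrt2}.
\end{equation}

\emph{Step 3: two futures.}
Run the policy twice, with the same supply points, the same internal randomness
and the same first $n-k$ demand points. Draw the last $k$ demand points
independently in the two runs, and mark the runs by one and two primes. Use
\eqref{eq:kmt} with independent bridges $B,B',B''$. The first $n-k-b$ matches are
common to both runs; let $A$ be their total flow. By \eqref{eq:GJ},
\begin{equation}\label{eq:two}
G_J'+G_J''\ge2\omega_J^-\int_{J\cap\{f_0'>0>f_0''\}}|A|\d x .
\end{equation}
Consider the event
\[
\Xi=\Big\{B\in K_\tau,\ \ \min_Jj[B']\ge\tau,\ \ \max_Jj[B'']\le-\tau\Big\}.
\]
By symmetry and independence, $\P(\Xi\mid B)\ge1/100$ for $B\in K_\tau$. Below,
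$o(\cdot)$ is meant in probability, uniformly in $x\in J$. On $\Xi$,
Lemma~\ref{lem:response} and \eqref{eq:kmtflow} give
\begin{equation}\label{eq:opp}
f_0'\ge\sqrt Nf^\infty+4d-o(d),\qquad f_0''\le\sqrt Nf^\infty-4d+o(d)\qquad\text{on }J .
\end{equation}

\emph{Step 4: flow that cannot be postponed.}
Call $x$ \emph{critical} if $x$ and $x+r$ lie in $J$, $B(x)-c_e\in[0,y]$, and
$B(x+r)-B(x)\in[-2y,-y]$. At both $x$ and $x+r$ we then have
$\sqrt N|f^\infty|\le2d$. So on $\Xi$, apart from an event of vanishing
probability, \eqref{eq:opp} puts both points in $\{f_0'>0>f_0''\}$.

The increment $A(x+r)-A(x)$ is the number of used supply points in $(x,x+r]$ minus
the number of matched demand points there. The policy cannot use more supply
points than the interval contains. Hence
\[
A(x+r)-A(x)\le X_k(x+r)-X_k(x)+kr+\beta(x),
\]
where $\beta(x)$ counts the demand points of the interval that have been seen but
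not matched. There are $b$ such points in the network, and they are independent
and uniform. A Chernoff bound gives $\sup_x\beta(x)\le C(br+\log n)=o(d)$ with
probability tending to one. By \eqref{eq:kmt} and \eqref{eq:scales}, the right
side is at most $-3d/4+o(d)$ at every critical $x$. Thus, with probability tending
to one, all critical $x$ satisfy
\[
|A(x)|+|A(x+r)|\ge d/2 .
\]

Let $p$ be the probability that a standard normal variable lies in $[1,2]$. By
Lemma~\ref{lem:occ} and continuity of local time, the critical points have measure
at least $y(p\Lt_J/2-o(1))$. Integrating the last inequality over them and using
\eqref{eq:two}, we find that on $\Xi$,
\[
G_J'+G_J''\ge\omega_J^-\,d\,y\,\big(p\Lt_J/4-o(1)\big).
\]

\emph{Step 5: conclusion.}
Both $X_0'/\sqrt{2n}$ and $X_0''/\sqrt{2n}$ are within $o(1)$ of $B$. So on $\Xi$,
apart from an event of vanishing probability, both lie in $\Omega_\tau$. Each run
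has the law of the original process. By Fatou's lemma and \eqref{eq:scales},
\[
\liminf_{n\to\infty}n^{-1/6}\,\Exp\big[G_J\,\one\{X_0/\sqrt{2n}\in\Omega_\tau\}\big]
\ge c_1\,\omega_J^-\,\tau^{4/3}\,\Exp\big[\Lt_J\one\{B\in K_\tau\}\big],
\]
with an absolute constant $c_1>0$. Insert this in \eqref{eq:select}, let the compact
sets exhaust $\{\tau_J>0\}$ in measure, and sum over the cells. The result is
\[
\liminf_{n\to\infty}n^{-1/6}\,\Reg_n(\pi_n)\ge c_1\,\Exp\sum_J\omega_J^-\Lt_J\,\tau_J^{4/3}.
\]
Finally, suppose $\sigma(x)>0$, and take $\tau\in2^{\mathbb Z}$ in
$(\sigma(x)/2,\sigma(x)]$. Then $\P(j[B'](x)>\tau\mid B)>0.15$. By continuity of
$j[B']$, all sufficiently short cells $J\ni x$ have $\tau_J\ge\sigma(x)/2$. Let the
mesh tend to zero and apply Fatou's lemma again. This proves the theorem with
$c_0=2^{-4/3}c_1$.
\end{proof}

Theorems \ref{thm:offline}--\ref{thm:lower} and Lemma~\ref{lem:positive} combine to
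give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c_0\le C_0<\infty$ with the following property.
Fix any finite connected network, and let supply and demand share a known density
that is positive and continuous on each closed edge. Then $0<M_{4/3}<\infty$ and,
as $n\to\infty$,
\[
(c_0-o(1))\,M_{4/3}\,n^{1/6}\le\Reg_n^*\le\Reg_n(\mathrm{upstream})
\le(C_0+o(1))\,M_{4/3}\,n^{1/6}.
\]
In particular, the best ratio of expected online to expected offline distance is
$1+\Theta(n^{-1/3})$.
\end{theorem}

\subsection{Extensions}

The first extension concerns advance bookings and batching. A platform that
matches demand in batches of size $b$ uses a policy with lookahead at most $b$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the optimal regret with lookahead $b$ is
$\Theta(n^{1/6})$ if $b/n^{2/3}\to0$. It is $o(n^{1/6})$ if $b/n^{2/3}\to\infty$, and
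then it suffices to batch only the last $b$ demand points.
\end{corollary}

\begin{proof}
The first claim follows from Theorems \ref{thm:upper} and \ref{thm:lower}. For the
second, Lemma~\ref{lem:regret} leaves only the terms $k>b$ in \eqref{eq:riemann}.
Their total tends to zero by \eqref{eq:dom}.
\end{proof}

The second extension concerns nonidentical distributions. The offline cost then
rises to order $n$, but the regret can fall to the logarithmic order familiar from
online knapsack problems (Lueker, 1998).

\begin{theorem}
Let demand have law $\mu$ as before. Let supply have a density that is continuous
on each closed edge and differs from the demand density at every point of it. Then
the upstream policy has regret at most $C_G\log n$ for $n\ge2$.
\end{theorem}

\begin{proof}
The lemmas of Section~\ref{sec:flow} and the bound \eqref{eq:dkw} do not use the
law of the supply points. Over a subinterval $I$ of an edge, the increment of $X_k$
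has mean at least $n|I|/C_G$ in absolute value and variance at most $C_Gn|I|$. Apply
Bernstein's inequality and a union bound over a grid of mesh $1/n$. With
probability $1-O(n^{-2})$, all these increments are at least $n|I|/C_G-C_G\log n$ in
absolute value.

Put $w=\|w_k\|_\infty$ and $\rho=w/k$. On the above event, the points of an edge
with $|f_k|\le w+1$ lie in an interval of length $C_G(w+\log n)/n$. Every $w$-active
gap contains such a point, because $f_k$ has unit jumps. As in \eqref{eq:b1},
\[
\sum_{I\ w\text{-active}}\min(|I|,\rho)^2\le\rho\,\big(2\rho+C_G(w+\log n)/n\big).
\]
Lemma~\ref{lem:gap} and \eqref{eq:dkw} now give $\mathcal R_k\le C_G/k$. Sum over
$k$.
\end{proof}

\section{Closed Forms on Tree Networks}\label{sec:trees}

On a tree each profile has only one flow, and the moments $M_p$ can be computed.
Let $m(x)$ be the $\mu$-mass on one side of the point $x$.

\begin{corollary}
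On a tree, under the assumptions of Theorem~\ref{thm:main},
\[
M_2=\frac1{\sqrt{2\pi}}\int\big[m(1-m)\big]^{1/2}\omega\d x,\qquad
M_{4/3}=\frac1{\sqrt{2\pi}}\int\big[m(1-m)\big]^{1/6}\omega\d x .
\]
\end{corollary}

\begin{proof}
The flow at $x$ is the total excess on one side of $x$. So $f^\infty(x)$ is centered
normal with variance $v(x)=m(x)(1-m(x))$, and $\sigma^2=v$ almost everywhere with
respect to $R$. The measures $(2\eta)^{-1}\one\{|f^\infty|\le\eta\}\,\omega\d x$
converge weakly to $R$ on each edge as $\eta\downarrow0$, and their mass is at most
$C_G\Lt^*$. For $p\ge1$, dominated convergence gives
$M_p=\int v^{p/2}(2\pi v)^{-1/2}\omega\d x$.
\end{proof}

Thus, on a tree, the offline cost is the integral of the typical flow size
$\sqrt{nm(1-m)}$, and the regret is the integral of its cube root, both up to
absolute constants as $n\to\infty$. For the uniform unit interval,
Theorem~\ref{thm:offline} recovers the classical offline cost $\sqrt{\pi n}/4$. For
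a uniform star with $a$ equal legs and total length one, the offline cost has order
$(n/a)^{1/2}$ and the optimal regret has order $(n/a)^{1/6}$.

\section{Conclusion}\label{sec:end}

This paper measures the cost of matching demand on a fixed network without knowing
future arrivals. For a common known density that is positive and continuous on each
edge, the optimal regret has order $n^{1/6}$, and the upstream policy attains it up
to an absolute constant. A single electric network describes both the offline and
the online problem. The second moment of its current, weighted by resistance, gives
the leading offline cost. The moment of order $4/3$ gives the regret up to absolute
constants.

The results have limits. They let $n$ grow on a fixed network, and the speed of
convergence depends on the network. We have not optimized $c_0$ and $C_0$, nor shown
that $n^{-1/6}\Reg_n^*$ converges. For nonidentical distributions we prove only an
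upper bound, and only when the densities differ everywhere. Surplus supply, one-way
streets and networks that grow with $n$ remain to be studied.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akbarpour, M., Alimohammadi, Y., Li, S., and Saberi, A. (2022). The value of excess
supply in spatial matching markets. arXiv:2104.03219.

Balkanski, E., Faenza, Y., and P\'erivier, N. (2023). The power of greedy for online
minimum cost matching on the line. arXiv:2210.03166.

Barlow, M. T. and Yor, M. (1982). Semi-martingale inequalities via the
Garsia--Rodemich--Rumsey lemma, and applications to local times.
\emph{Journal of Functional Analysis}, 49.

Chen, Y., Kanoria, Y., Kumar, A., and Zhang, W. (2023). Feature-based dynamic
matching. \emph{ACM Conference on Economics and Computation}.

Fakcharoenphol, J., Manurangsi, P., and Vajanopath, P. (2026). $O(1)$-competitive
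stochastic online metric matching in general metrics. arXiv:2611.39159.

Fan, C. and Kang, M. (2026). Constant competitive ratios for stochastic online
metric matching. arXiv:2611.40856.

Granot, F. and Veinott, A. F. (1985). Substitutes, complements and ripples in
network flows. \emph{Mathematics of Operations Research}, 10.

Gupta, A., Guruganesh, G., Peng, B., and Wajc, D. (2019). Stochastic online metric
matching. \emph{ICALP}. arXiv:1904.09284.

Kanoria, Y. (2025). Dynamic spatial matching. arXiv:2105.07329.

Koml\'os, J., Major, P., and Tusn\'ady, G. (1975). An approximation of partial sums
of independent RV's, and the sample DF. I.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 32.

Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack
problems. \emph{Journal of Algorithms}, 29.

Ray, D. (1963). Sojourn times of diffusion processes.
\emph{Illinois Journal of Mathematics}, 7.

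Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion},
third edition. Springer.

Treleaven, K., Bialkowski, J., and Frazzoli, E. (2013). An $O(M\log M)$ algorithm
for bipartite matching with roadmap distances. Preprint.

Vera, A. and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for
online decision making. \emph{Management Science}, 67.

Yang, M. and Yu, S. H. (2025). Online metric matching: Beyond the worst case.
arXiv:2407.14785.

Zhai, Y. and Ouyang, Y. (2026). Deterministic and random bipartite matching on
general networks: Convex flow reformulation, asymptotic properties, and fast
algorithms. arXiv:2609.10938.
\endgroup

\section*{Notation table}
\noindent
$I_e,\ \omega$: coordinate interval of edge $e$, and length per unit of $\mu$-mass\\
$f[X],\ \Lambda$: optimal flow of profile $X$, and its stability constant\\
$k,\ N,\ \epsilon$: number of unseen demand points, $2n-k$, and $\sqrt{k/N}$\\
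$X_k,\ f_k$: forecast profile and forecast flow\\
$A_k,\ g_k$: flow already sent and remaining flow\\
$q_k,\ w_k$: crossing probability and forecast error bound\\
$B,\ f^\infty,\ c_e$: limiting profile, its optimal flow, and the optimal level on $e$\\
$\Lt^c,\ \Lt^*$: local time of $B$ at level $c$, and its largest total mass\\
$R,\ j[Y]$: resistance measure and electric current of profile $Y$\\
$\sigma,\ M_p$: standard deviation of the current, and $\Exp\int\sigma^p\d R$

\end{document}
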